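\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\sm}{\setminus}
\newcommand{\RR}{\mathrm{RR}}

\title{Overmatching in case-control studies: graphical criteria for identifying total and direct effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small
Matching controls to cases on a mediator, or on another consequence of the exposure, can spoil a study beyond repair. This article asks when it does. We consider causal diagrams with hidden variables in which the observed variables are discrete, have a positive joint distribution and are not affected by the disease. Controls are assumed to represent the source population within matching strata, as they approximately do for a rare disease. A simple pruning rule reduces the diagram to a \emph{core}. For effects that a cohort study would identify by successive reweighting, the matched study yields the causal relative risk by an explicit formula if the core has no directed path from an intervened variable to the disease. If there is such a path, and the core is free of one configuration that we call a \emph{bridge}, then, for suitable ranges of the variables, the same data can arise from an arbitrarily harmful and from an arbitrarily protective effect. A second criterion treats the controlled direct effect when exposure and mediators have no hidden parents. It too is sufficient, and is necessary in the absence of a bridge. In one diagram that meets it, the direct effect is identifiable although no differentiable formula for it exists. We apply the criteria to the design of a study of the FTO gene and myocardial infarction.}

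\section{Introduction}

Whether a genetic variant affects a disease other than through an intermediate phenotype must often be decided from a matched case-control study. Berzuini \emph{et al.}~\cite{berzuini}, extending~\cite{vansteelandt}, proposed an estimator of this direct effect under log-linear models. They match on variables that are not affected by the variant, and they leave other ways of selecting controls to future work. Behind this lies an old question of study design. Given a causal diagram, on which variables may one match without losing the effect of interest?

The usual advice is to avoid \emph{overmatching}, and in particular not to match on variables affected by the exposure~\cite{wacholder,rothman}. Mansournia \emph{et al.}~\cite{mansournia} examine the consequences of matching in a series of small diagrams. Penning de Vries and Groenwold~\cite{penning} give sufficient conditions for identification in several matched designs, and van der Laan~\cite{vdl} uses external information on disease frequency. General graphical results exist for odds ratios~\cite{didelez,bareinboim} and for interventional distributions~\cite{correa} under selection bias. These let the sampling probability be an arbitrary function of its parents, so they do not use a basic feature of matching: the controls are distorted, but the cases are not. One can also search for a do-calculus derivation~\cite{tikka}, but a failed search does not prove that the effect is lost. We know of no earlier necessary and sufficient criterion for matched designs.

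We give two such criteria, each checkable in polynomial time. They concern positive distributions of discrete variables, none affected by the disease, with controls that represent the source population within matching strata. No parametric model is assumed, and any set of these variables may be matched on.

Theorem~\ref{joint} treats total and joint effects that a cohort would identify by successive reweighting. Theorem~\ref{direct} treats the controlled direct effect when exposure and mediators have no hidden parents. Within these two classes the criteria are always sufficient. They are also necessary, for identification whatever the ranges of the variables, unless the diagram has a bridge (Section~\ref{matched}). A bridge requires an unmatched cause of a matching variable that has at least two hidden parents and no arrow into the disease. The criteria show that matching on a mediator, or even on the exposure, can be harmless, while matching on a pre-exposure variable can destroy identification. Theorem~\ref{noformula} gives a five-variable diagram in which the second criterion identifies an effect that the do-calculus cannot reach.

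\section{Motivating study}\label{motivating}

The study analysed in~\cite{berzuini} concerns the effect of an FTO variant ($GENO$) on early myocardial infarction ($MI$), controlling for body mass ($BMI$). Exercise and drinking habits ($BEHAVE$) may be affected by the variant, and share a hidden cause $U$ with infarction. Controls were matched on demographic variables ($DEMO$). Within a stratum of $DEMO$, the diagram has an arrow from each variable in the list
\[
GENO,\quad BEHAVE,\quad BMI,\quad MI
\]
to every later one, together with $BEHAVE\leftarrow U\to MI$.

Since $BEHAVE$ confounds the effect of $BMI$, an investigator might want to match on it too. Since the direct effect holds $BMI$ fixed, matching on $BMI$ is also tempting. Section~\ref{back} evaluates both designs.

\section{Total and controlled direct effects}

A \emph{diagram} is a directed acyclic graph whose nodes are a binary disease indicator $Y$, a set $V$ of other observed variables, and hidden variables. The node $Y$ has no children. Hidden nodes have no parents, which is the usual canonical form~\cite{evans}. A \emph{population} consists of independent distributions for the hidden nodes and a conditional distribution for each observed node given its parents. Observed variables have finite or countable ranges, and every configuration of $(V,Y)$ has positive probability.

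Following Dawid~\cite{dawid}, we write $\sigma_A=a$ for the intervention that sets $A\subseteq V$ to $a$, and we put
\[
\theta(a)=P(Y=1\mid\sigma_A=a).
\]
The \emph{relative risks of $A$} are the ratios $\theta(a_1)/\theta(a_0)$. They describe a total effect if $A$ is one variable, and a joint effect otherwise. If $A$ consists of an exposure $X$ and a set $M$ of mediators, the \emph{controlled direct effect} is
\begin{equation}\label{cde}
\RR(x_1,x_0;m)=\frac{\theta(x_1,m)}{\theta(x_0,m)} .
\end{equation}
This may be identifiable when comparisons between levels of $M$ are not.

Let $R$ be a set of observed nodes. A node \emph{leads to} a set \emph{within $R$} if it has a directed path to a member of that set with all nodes in $R$. Paths of length zero are allowed, and each node counts as its own ancestor and descendant. Join two nodes of $R$ when they share a hidden parent. The resulting connected components are the \emph{districts} of $R$.

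\section{Identification from random population samples}

For $R\subseteq V\cup\{Y\}$ define, as in Tian and Pearl~\cite{tian},
\[
Q[R]=\mathbb E\prod_{j\in R}P(j\mid\text{parents of }j),
\]
where the expectation is over the hidden nodes and $Y$ is always evaluated at $1$. This is a positive function of the configuration $v$ of $V$. We write $\sum_N$ for summation over the values of the variables in $N$, and we often omit braces around single nodes. Let $D$ be the set of observed nodes that have a directed path to $Y$ containing no member of $A$. Then
\begin{equation}\label{gformula}
\theta(a)=\sum_{D\sm Y}Q[D].
\end{equation}

Call $j\in R\sm Y$ \emph{removable} from $R$ if its district $C$ in $R$ contains no child of $j$. In that case
\[
Q[R\sm j]=Q[R]\,\frac{\sum_jQ[C]}{Q[C]},
\]
and in a cohort study this reweighting can be carried out from the data~\cite{tian}. It is the primal fixing of~\cite{bhattacharya}, an extension of the fixing of~\cite{richardson}. Call a set \emph{reachable} if successive removals produce it from $V\cup\{Y\}$.

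By saying that a cohort identifies the effect of $A$ by successive reweighting, we mean that $D$ is reachable. This holds whenever no member of $A$ has a hidden parent (Appendix 1), and in all our examples. It is sufficient, but not necessary, for identification from a cohort.

\section{Identification from matched case-control studies}\label{matched}

Let $W\subseteq V$ be the matching variables. Cases are sampled at random from the diseased. Each receives one or more controls, sampled at random from the members of the population with the same value of $W$. The distribution of a matched set determines, and is determined by, the two tables
\begin{equation}\label{data}
q(v)=P(v\mid Y=1),\qquad p(v\mid w)=P(v)/P(w).
\end{equation}
We call these the \emph{data}. Neither $P(w)$ nor $P(Y=1)$ is given. Controls drawn from non-cases are discussed after Theorem~\ref{joint}.

A quantity is \emph{identifiable} if, whatever the ranges of the variables, any two populations with the same data give it the same value. It is \emph{computable} if one expression gives it in all populations, the expression being built from the tables~\eqref{data} by products, quotients and sums over variables.

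\subsection*{The core}

Call a set $R$ of observed nodes containing $Y$ \emph{closed} if each of its nodes has at least two of the following three properties:
\begin{itemize}
\item[(P1)] it leads to $W$ within $R$;
\item[(P2)] it leads to $Y$ within $R$;
\item[(P3)] it belongs to the district of $Y$ in $R$.
\end{itemize}
The set $\{Y\}$ is closed, and each property persists when $R$ grows. So there is a largest closed set $H$, the \emph{core}. To find it, start from $V\cup\{Y\}$ and repeatedly delete any node with fewer than two of the properties. We use three of its subsets:
\begin{align*}
K&=\text{the nodes that lead to $Y$ within $H$},\\
\Gamma&=\text{the district of $Y$ in $H$},\\
\Gamma_0&=\text{the nodes that lead to $W\cup\{Y\}$ within $\Gamma$}.
\end{align*}
We say that there is \emph{no bridge} if $\Gamma_0$ is a single district, so that the other nodes of $\Gamma$ are not needed to connect it.

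Appendix 1 shows that there is no bridge if every ancestor of $W$ with two or more hidden parents is either matched or a parent of $Y$. This covers all diagrams in which each variable has at most one hidden parent, and all diagrams in which every covariate may affect the disease directly. It also covers every matching set that contains its own observed ancestors.

\subsection*{Total and joint effects}

\begin{theorem}\label{joint}
Let $A,W\subseteq V$.
\begin{itemize}
\item[(a)] If $D$ is reachable and $A\cap K=\emptyset$, then $\theta(a)/P(Y=1)$ is computable, and so are all relative risks of $A$.
\item[(b)] Suppose that $A\cap K\neq\emptyset$ and there is no bridge. For any $L>1$ and $0<\delta<1$ there are two populations with the same data, and values $a_0,a_1$, such that $\theta(a_1)/\theta(a_0)$ is above $L$ in one and below $1/L$ in the other. In both, all risks are below $\delta$ and $Y\indep V\mid W$.
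\end{itemize}
Thus, if $D$ is reachable and there is no bridge, the relative risks of $A$ are identifiable if and only if the core contains no directed path from $A$ to $Y$.
\end{theorem}

Part (a) is proved in Appendix 2, which constructs the formula by drawing some weights from the controls and others from the cases. With finite ranges, substituting sample frequencies gives a consistent and asymptotically normal estimator, by the delta method. Part (b) is proved in Appendix 3. In its populations the effect is completely concealed, since cases and their matched controls have the same distribution.

Suppose now that controls are drawn from non-cases. The populations of (b) still give identical data, because $Y\indep V\mid W$. For (a), if $P(Y=1\mid v)\le\delta$ for all $v$, each entry of the control table changes by a factor between $1-\delta$ and $(1-\delta)^{-1}$. The formula has no subtractions. Its value therefore changes by a factor between $(1-\delta)^k$ and $(1-\delta)^{-k}$, where $k$ depends only on the diagram, $A$ and $W$.

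\begin{description}
\item[\rm EXAMPLE 1:] without hidden variables, the core consists of $Y$ and the ancestors of its matched parents. The relative risks are identifiable exactly when no member of $A$ is an ancestor of a matched parent of $Y$. In the diagram with $X\to W\to Z\to Y$ and $X\to Y$, matching on the mediator $W$ can therefore be repaired. Indeed $P(w\mid x,z)=q(w\mid x,z)$, so the missing margin $P(w)$ is proportional to $q(w\mid x,z)/p(x,z\mid w)$.

\item[\rm EXAMPLE 2:] take $X\to Z\to Y$, with a hidden common cause of $X$ and $Y$, and match on the exposure $X$ itself. The node $Z$ is pruned, so $H=\{X,Y\}$ and $K=\{Y\}$. The effect of $X$ is given by
\[
\frac{\theta(x)}{P(Y=1)}=\sum_z p(z\mid x)\sum_{x'}\frac{q(x',z)}{p(z\mid x')}.
\]

\item[\rm EXAMPLE 3:] take $X\to Y$ and $X\leftarrow U_1\to W\leftarrow U_2\to Y$, with $U_1,U_2$ hidden. Nothing is pruned and there is no bridge. Matching on the pre-exposure variable $W$ thus causes a bias that no analysis can always remove. If the effect instead passes through a measured variable, $X\to Z\to Y$, then $Z$ and $X$ are pruned in turn and the effect is computable.
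\end{description}

\subsection*{Direct effects}

A \emph{pivot} is a node $\pi\in H\sm\Gamma$ that leads both to $W$ and to $Y$ within $\Gamma\cup\{\pi\}$. Without hidden variables, the pivots are the matched parents of $Y$.

\begin{theorem}\label{direct}
Let $A=\{X\}\cup M$. Suppose that no member of $A$ has a hidden parent, and that $X$ has a directed path to $Y$ avoiding $M$. Consider the conditions:
\begin{itemize}
\item[(i)] every directed path from $X$ to a pivot contains a member of $M$ (in particular, $X$ is not a pivot);
\item[(ii)] no ancestor of $M\cap H$, observed or hidden, has a directed path to $Y$ containing no member of $A$.
\end{itemize}
If both hold, the controlled direct effect~\eqref{cde} is identifiable. If either fails and there is no bridge, then for any $L>1$ there are two populations with the same data whose direct effects are above $L$ and below $1/L$. In these populations the members of $A$ can be taken binary and the disease arbitrarily rare.
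\end{theorem}

If $X$ has no directed path to $Y$ avoiding $M$, the direct effect is $1$. Condition (ii) says that a mediator may lie in the core only if it has no common cause with the disease, other than those blocked by the intervention.

The positive half of Theorem~\ref{direct} is proved in Appendix 2 by comparing two populations, and the proof gives no formula. This cannot be avoided. Consider the diagram
\begin{equation}\label{five}
X\to Z\to M\to Y,\qquad X\to Y,\qquad Z\leftarrow U_1\to B\leftarrow U_2\to Y,
\end{equation}
with $U_1,U_2$ hidden and $W=\{M,B\}$. Here behaviour $Z$ acts only through body mass $M$, and a background variable $B$ shares one hidden cause with behaviour and another with the disease. Nothing is pruned, $\Gamma=\{Z,B,Y\}$, and $M$ is the only pivot. Conditions (i) and (ii) hold.

\begin{theorem}\label{noformula}
In diagram~\eqref{five}, matched on $\{M,B\}$, the controlled direct effect is identifiable. But with all observed variables binary, no differentiable function on the set of all pairs of positive tables~\eqref{data} equals this effect in every population.
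\end{theorem}

The proof is in Appendix 4. A derivation by the do-calculus, marginalization, conditioning and multiplication ends in a smooth function of the positive tables, so no such derivation exists here. Incompleteness of the do-calculus for general collections of input distributions is known~\cite{kivva}. Theorem~\ref{noformula} shows that it arises for a direct effect in an ordinary matched study.

\section{Back to the motivating study}\label{back}

The diagram of Section~\ref{motivating} has one hidden variable, so there is no bridge. Theorem~\ref{direct} gives the following verdicts on the direct effect within a stratum of $DEMO$. In every row, $\Gamma=\{BEHAVE,MI\}$.

\begin{center}
\begin{tabular}{lll}
\hline
additional matching variable & pivot & direct effect\\
\hline
none & none & identifiable\\
$GENO$ & $GENO$ & not identifiable: (i) fails\\
$BEHAVE$ & $GENO$ & not identifiable: (i) fails\\
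$BMI$ & $BMI$ & not identifiable: (ii) fails\\
\hline
\end{tabular}
\end{center}

The data for a larger matching set are a function of those for a smaller one. Hence the design actually used identifies the effect, and no enlargement of its matching set does.

Figure 2 of~\cite{berzuini} also lets selection depend on $BEHAVE$. The collapsibility condition invoked there does not follow from that figure, because the path from $GENO$ through $BEHAVE$ to the selection node is open. The third row of the table shows that, without further assumptions, no other method can identify the effect under such selection. Little extra information is needed, however. Writing $x,z,m$ for the values of $GENO$, $BEHAVE$ and $BMI$, we have
\[
\frac{\theta(x,m)}{P(Y=1)}=\sum_z\frac{q(x,z,m)}{P(x)\,P(m\mid x,z)}.
\]
Controls matched on $BEHAVE$ still give $P(m\mid x,z)$. It is therefore enough to know the genotype frequencies in the stratum.

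\section{Discussion}

Matching hides the population distribution of $W$. The cases can restore part of it through the independences in the diagram, and the core records what may remain ambiguous. Evans and Didelez~\cite{evansdidelez} earlier used model constraints to undo selection for generic distributions. Our positive results hold for every positive distribution. They do rest on missing arrows, and they do not say that a repairable design is an efficient one.

The assumption of no bridge cannot be dropped from Theorem~\ref{joint}(b), as an example in Appendix 4 shows. Still, failure of the criterion is informative in every diagram. The nodes of $\Gamma\sm\Gamma_0$ are indirect causes of $Y$. If they are also given arrows into $Y$, the construction of Appendix 3 applies with $\Gamma_0=\Gamma$. When $A\cap K\ne\emptyset$, identification can therefore come only from denying these causes any direct effect.

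We have not found a complete criterion for diagrams with bridges, for unreachable $D$, or for the direct effect when members of $A$ have hidden parents. Our counterexamples use countably infinite ranges for the nodes of $\Gamma_0\sm Y$, so we do not claim necessity for prescribed finite ranges of those nodes. Matching on consequences of the disease is also not covered.

\section*{Appendix 1: Causal diagrams}

Three standard facts~\cite{tian} follow directly from the definition of $Q$, with $Q[\emptyset]=1$.
\begin{itemize}
\item[(Q1)] $Q[R]$ depends only on the values of $R$ and of its observed parents.
\item[(Q2)] If $R_1,R_2$ are disjoint and no hidden node has children in both, then $Q[R_1\cup R_2]=Q[R_1]Q[R_2]$.
\item[(Q3)] If $N\subseteq R\sm Y$ and no node of $N$ has a child in $R\sm N$, then $\sum_NQ[R]=Q[R\sm N]$.
\end{itemize}
We also need four graphical facts. Here and below, ``last'' refers to a fixed topological order.

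\medskip\noindent
(G1) \emph{Every observed ancestor of a node of $H\sm\Gamma$ belongs to $K$.} A node of $H\sm\Gamma$ has (P1) and (P2). If its observed ancestors are added to $H$, they have both properties too. The enlarged set is closed, so it equals $H$.

\medskip\noindent
(G2) \emph{Every node of $H\sm\Gamma$ leads to a pivot within $H$.} Among its descendants within $H$, take the last one outside $\Gamma$. This node has (P1) and (P2), and its other descendants within $H$ all lie in $\Gamma$.

\medskip\noindent
(G3) \emph{If no member of $A$ has a hidden parent, and $E\subseteq V$ contains all its observed ancestors, then $D\cup E$ is reachable.} First remove the members of $A\sm E$, each of which is a district by itself. The remaining nodes outside $D\cup E$ have no children in $D\cup E$. Remove them in reverse topological order. The case $E=\emptyset$ shows that $D$ is reachable.

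\medskip\noindent
(G4) \emph{There is no bridge if every ancestor of $W$ with two or more hidden parents is matched or is a parent of $Y$.} A node of $\Gamma\sm\Gamma_0$ is neither matched nor a parent of $Y$. It has (P1) or (P2) by a path that enters $H\sm\Gamma$, so it is an ancestor of both $W$ and $Y$. By hypothesis it has only one hidden parent. Now join any node of $\Gamma_0$ to $Y$ by a shortest sequence in $\Gamma$ whose consecutive members share a hidden parent. Each interior member has at least two hidden parents, and so belongs to $\Gamma_0$.

\section*{Appendix 2: Proofs of identification}

For $R$ containing $Y$, put
\[
f_R=\frac{Q[R]}{P(Y=1)},\qquad g_R=\frac{Q[R\sm Y]}{P(w)}.
\]
For $R=V\cup\{Y\}$ these are the data.

\begin{lemma}\label{prune}
Suppose that $R\supsetneq H$ and that $f_R,g_R$ are computable. Then some $j\in R\sm H$ is removable from $R$ and has $f_{R\sm j},g_{R\sm j}$ computable.
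\end{lemma}

\begin{proof}
Properties and descendants are taken within $R$. A node with fewer than two properties is outside $H$. Such a node exists because $R$ is not closed.

Suppose first that some node has neither (P1) nor (P2). Its last descendant $j$ also has neither, and has no child in $R$. As $j\notin W\cup\{Y\}$, summing $f_R$ and $g_R$ over $j$ gives the required tables, by (Q3).

Otherwise some node lacks (P3) and one of (P1), (P2). Let $j$ be the last of its descendants outside the district of $Y$. Then $j$ lacks the same two properties. The set $N$ of descendants of $j$ other than $j$ lies in the district of $Y$, so $j$ is removable. Let $C$ be the district of $j$, and put $\kappa=Q[C]/Q[C\sm j]$. The set $C$ is a district of each of
\[
R,\qquad R\sm Y,\qquad R\sm N,\qquad R\sm(N\cup\{Y\}).
\]
By (Q2), $Q[S]/Q[S\sm j]=\kappa$ for each of these four sets $S$. The first two give $f_{R\sm j}=f_R/\kappa$ and $g_{R\sm j}=g_R/\kappa$. It remains to compute $\kappa$.

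If $j$ lacks (P2), then $Y\notin N$. The third set and (Q3) give
\[
\kappa=\frac{\sum_Nf_R}{\sum_j\sum_Nf_R}.
\]
If $j$ lacks (P1), then $N\cup\{j\}$ is disjoint from $W$, so $P(w)$ is constant in sums over these variables. The fourth set gives
\[
\kappa=\frac{\sum_{N\sm Y}g_R}{\sum_j\sum_{N\sm Y}g_R}.\qedhere
\]
\end{proof}

Call $R\supseteq K$ \emph{good} if some sequence of removals $R=R_0\supset R_1\supset\dots\supset R_n=K$ has every $f_{R_l}$ computable. Repeated use of Lemma~\ref{prune} leads from $V\cup\{Y\}$ to $H$, and shows that $g_H$ is computable. The nodes of $H\sm K$ have no children in $K$, so they can then be summed out of $f_H$ one at a time. Hence $V\cup\{Y\}$ is good. The next lemma lets us change the order of removals.

\begin{lemma}\label{exchange}
If $R$ is good and $j\in R\sm K$ is removable from $R$, then $R\sm j$ is good. Consequently $f_R$ is computable for every reachable $R\supseteq K$.
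\end{lemma}

\begin{proof}
Take a sequence as in the definition, with $j$ removed at step $k$. A removable node stays removable when other nodes are deleted. Therefore
\[
R_0\sm j,\ R_1\sm j,\ \dots,\ R_{k-1}\sm j=R_k,\ R_{k+1},\ \dots,\ R_n
\]
is a sequence of removals. We show by downward induction on $l<k$ that $f_{R_l\sm j}$ is computable. This is given for $l=k-1$.

For the inductive step write $S=R_l$ and $R_{l+1}=S\sm i$. The tables $f_S$, $f_{S\sm i}$ and $f_{S\sm\{i,j\}}$ are computable. If $i$ and $j$ are in different districts of $S$, then (Q2) gives
\[
f_{S\sm j}=f_S\,f_{S\sm\{i,j\}}/f_{S\sm i}.
\]
If they are in the same district $C$, then $f_S/f_{S\sm\{i,j\}}=Q[C]/Q[C\sm\{i,j\}]$. The node $j$ has no child in $C$. So the last denominator does not involve $j$, and $\sum_jQ[C]=Q[C\sm j]$. It follows that
\[
f_{S\sm j}=f_{S\sm\{i,j\}}\sum_j\frac{f_S}{f_{S\sm\{i,j\}}}.
\]
This proves the first assertion. For the second, apply the first at each step of a sequence of removals from $V\cup\{Y\}$ to $R$.
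\end{proof}

\begin{proof}[Proof of Theorem~\ref{joint}(a)]
Every node of $K$ leads to $Y$ within $K$, so $A\cap K=\emptyset$ implies $K\subseteq D$. By Lemma~\ref{exchange}, $f_D$ is computable. By~\eqref{gformula}, $\theta(a)/P(Y=1)=\sum_{D\sm Y}f_D$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{direct}]
Since members of $A$ have no hidden parents, $A\cap\Gamma=\emptyset$. Let $E$ be the set of observed ancestors of $M\cap H$. By (G1), $E\subseteq K$. By (ii), $E$ and $D$ are disjoint and no hidden node has children in both.

If $X\in H$, then $X$ leads to a pivot within $H$, by (G2). By (i) the path meets $M$, so $X\in E$. Thus $A\cap H\subseteq E$. A node of $K$ is therefore in $E$ if its path to $Y$ within $H$ meets $A$, and in $D$ otherwise. Hence $K\subseteq D\cup E$.

Take two populations with the same data, and mark the second by primes. Put $c=P'(Y=1)/P(Y=1)$ and $s(w)=P'(w)/P(w)$. By (G3) and the two lemmas, $f_{D\cup E}$, $f_K$ and $g_H$ are computable. So
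\begin{equation}\label{three}
\begin{gathered}
Q'[D\cup E]=c\,Q[D\cup E],\qquad Q'[K]=c\,Q[K],\\
Q'[H\sm Y]=s\,Q[H\sm Y].
\end{gathered}
\end{equation}
Let $\phi=Q'[E]/Q[E]$, which depends only on the values of $E$. Factor the first identity by (Q2) and sum over $D\sm Y$. This gives
\[
\theta'(a)\,\phi=c\,\theta(a).
\]
Thus $\phi$ is a function of $a$, and it suffices to show that it does not depend on $x$. Suppose that it does. Then $X\in E$, and so $X\in H\sm\Gamma$. We shall find a path from $X$ to $Y$ and a path from $X$ to $W$ that together contradict (i).

\emph{The path to $Y$.} The second identity in~\eqref{three} gives
\[
\phi=c\,Q[K\cap D]/Q'[K\cap D].
\]
By (Q1), $X$ has a child in $K\cap D$. No descendant of this child is in $E$, since the child is not. So $X$ has a directed path to $Y$ whose later nodes lie in $K\cap D$.

\emph{The path to $W$.} Summing the third identity over $H\sm(E\cup\{Y\})$ gives
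\begin{equation}\label{wside}
\phi\,Q[E]=\sum_{H\sm(E\cup\{Y\})}s\,Q[H\sm Y].
\end{equation}
Let $E_0=E\sm\Gamma$ and $F=H\sm(E_0\cup\{Y\})$. We have $F\sm\Gamma\subseteq K\sm E\subseteq D$. No hidden node has a child in $E_0$ and a child in $\Gamma\cup D$, by the definition of $\Gamma$ and by (ii). Hence
\[
Q[H\sm Y]=Q[E_0]Q[F],\qquad Q[E]=Q[E_0]Q[E\cap\Gamma].
\]
The factor $Q[E_0]$ depends only on $E$, and cancels from~\eqref{wside}. Now sum over $E\cap\Gamma$. This set is disjoint from $A$, so $\phi$ is constant in the sum, and $\sum_{E\cap\Gamma}Q[E\cap\Gamma]=1$. We obtain
\[
\phi=\sum_Fs\,Q[F]=\sum_{F_0}s\,Q[F_0],
\]
where $F_0$ consists of the nodes that lead to $W$ within $F$, and the last step is (Q3). As $\phi$ depends on $x$, either $X\in W$ or $X$ has a child in $F_0$. So $X$ has a directed path to $W$ whose later nodes lie in $F$.

On both paths, the nodes after $X$ lie in $\Gamma\cup(H\cap D)$, which is disjoint from $M$. If they all lie in $\Gamma$, then $X$ is a pivot. Otherwise one of them, $j$, lies in $(H\cap D)\sm\Gamma$. By (G2) it leads to a pivot within $H$, and the path avoids $M$ because $j\notin E$. Either way (i) fails.
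\end{proof}

\section*{Appendix 3: Proofs of non-identification}

Assume that there is no bridge. We construct a quantity that can be calculated both from the matching variables and from the parents of $Y$. Tilting the population by it leaves the matched controls unchanged, and an opposite change in risk leaves the cases unchanged. The cancellation of hidden variables along a tree adapts the parity construction of Shpitser and Pearl~\cite{shpitser}.

\paragraph{Slots.}
Give each node of $\Gamma\sm Y$ an integer coordinate, called a \emph{$W$-slot}, if it leads to $W$ within $\Gamma$. Give it a \emph{$Y$-slot} if it leads to $Y$ within $\Gamma$. A node may have both. Form a graph on the slots and $Y$, joining two of them when their nodes, equal or not, have a hidden parent in common. This graph is connected because $\Gamma_0$ is a single district. Choose a spanning tree rooted at $Y$.

For each slot $\tau$ take an independent integer $\varepsilon_\tau$ with $P(\varepsilon_\tau=n)\propto e^{-n^2}$. Make it a component of a hidden parent shared by the two ends of the tree edge from $\tau$ towards $Y$. Let $\eta_\tau$ be $\varepsilon_\tau$ minus the sum of the $\varepsilon$'s of the children of $\tau$ in the tree. Then $\eta_\tau$ is determined by the hidden parents of its node. The sum $\varepsilon_Y=\sum_\tau\eta_\tau$ telescopes to the sum of the $\varepsilon$'s of the children of the root, so it is determined by the hidden parents of $Y$. The map $\varepsilon\mapsto\eta$ is a bijection of integer vectors, inverted by summing over subtrees. If there are no slots, all these sums are zero.

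\paragraph{The chain.}
We may also use one directed path ending at a pivot $\pi$, called the \emph{chain}. Each of its nodes receives a further coordinate, a sign $\pm1$. The first sign is fair, and each later sign copies its predecessor with error probability $\gamma\in(0,1)$. The signs are independent of the $\varepsilon$'s. Let $\mu$ be the sign at $\pi$, or $\mu=0$ if no chain is used. Fix an integer $\lambda>0$.

\paragraph{Values of the slots.}
The value of slot $\tau$ is $\eta_\tau$ plus everything sent to it. Values are sent along arrows of the diagram, to recipients fixed in advance, as follows.
\begin{itemize}
\item A $W$-slot of an unmatched node sends its value to the $W$-slot of one child.
\item A $Y$-slot sends its value to the $Y$-slot of one child, or to $Y$.
\item The pivot sends $-\lambda\mu$ to the $Y$-slot of one child, or to $Y$. If it is unmatched, it also sends $\lambda\mu$ to the $W$-slot of one child.
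\end{itemize}
Such recipients exist by the definitions of slots and pivots. Let $\xi$ be the sum of the $W$-slots of the matched nodes, plus $\lambda\mu$ if $\pi$ is matched. Let $\xi^*$ be $\varepsilon_Y$ minus everything sent to $Y$. Then $\xi$ is a function of $W$, and $\xi^*$ is a function of the parents of $Y$. In the absence of intervention,
\begin{equation}\label{identity}
\xi=\lambda\mu+\xi_0=\xi^*,\qquad\text{where}\quad\xi_0=\sum_{W\text{-slots }\tau}\eta_\tau .
\end{equation}
The second equality also holds under any intervention on nodes without $Y$-slots.

In the last case below we add \emph{relays}. A relay copies the sign of a node along a directed path to a parent of $Y$, using new sign coordinates and independent errors of probability $\gamma$. We let $\rho\in(0,1]$ be a function of the relays' final signs, with $\rho=1$ if there are no relays. Any node of $V$ that has no other coordinate is an independent fair sign.

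Call this distribution $P_0$. Every configuration of $V$ has positive probability, because all signs are possible and, given the signs, any values of the slots are produced by some $\eta$.

\paragraph{The two populations.}
Define the distributions of all variables other than $Y$, and the risks, by
\[
P_\pm\propto e^{\pm\xi}P_0,\qquad
P_\pm(Y=1\mid\text{parents})=\frac{\delta\rho}{1+e^{\pm2\xi^*}} .
\]
Both are populations for the diagram. Indeed, by~\eqref{identity}, $e^{\pm\xi}$ is the product of $e^{\pm\lambda\mu}$ and one exponential factor for each $\varepsilon_\tau$. So the $\varepsilon$'s remain independent of each other and of the signs, with laws that depend on neither $\lambda$ nor $\gamma$. The chain remains Markov. Its $l$th transition probability is multiplied by $h_l/h_{l-1}$, where $h_l$ is the conditional $P_0$-expectation of $e^{\pm\lambda\mu}$ given sign $l$. Its error probabilities are thus at most $\gamma e^{2\lambda}$. All other mechanisms are unchanged.

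The two populations have the same control table, because $\xi$ is a function of $W$. They have the same case table, because in both the distribution given $Y=1$ is proportional to $\rho P_0/\cosh\xi$. All risks are below $\delta$. If $\rho=1$, the observational risk is a function of $W$, so $Y\indep V\mid W$.

\begin{proof}[Proof of Theorem~\ref{joint}(b)]
Take $\rho=1$.

\emph{Case 1: some member of $A$ has a $Y$-slot.} Use no chain. Follow the recipients from that slot to $Y$, and let $j$ be the last member of $A$ encountered. Let $a_1$ and $a_0$ agree in all coordinates except the $Y$-slot of $j$, which they set to $-n$ and $n$ respectively. Under these interventions $\xi^*$ equals $n$ or $-n$ plus a random variable whose law does not depend on $n$. As $n\to\infty$, dominated convergence gives $\theta_-(a_1)\to\delta$ and $\theta_-(a_0)\to0$. For $\theta_+$ the limits are exchanged. Take $n$ large.

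\emph{Case 2: no member of $A$ has a $Y$-slot.} The path within $H$ from a member of $A\cap K$ to $Y$ then contains a node outside $\Gamma$. By (G2), this member of $A$ has a directed path to a pivot. Take as the chain the part of that path that starts at its last member $j$ of $A$. Let $a_1$ and $a_0$ differ only in the sign at $j$, which they set to $1$ and $-1$. Under either intervention $\xi^*=\lambda\mu+\xi_0$. As $\gamma\to0$ with $\lambda$ fixed, $\mu$ equals the imposed sign with probability tending to one. Letting next $\lambda\to\infty$ gives the same limits as in Case 1. Take $\lambda$ large and then $\gamma$ small.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{direct}]
Members of $A$ have no slots, and each will consist of a single sign. If (i) fails, use a path from $X$ to a pivot avoiding $M$ as the chain, and argue as in Case 2 with $j=X$.

Suppose that (i) holds and (ii) fails. Some ancestor $i$ of $M\cap H$, possibly hidden, has a directed path to $Y$ avoiding $A$. By (G2) we can run the chain from $i$ through a member of $M\cap H$ to a pivot. By (i), the last member $j$ of $A$ on the chain belongs to $M$.

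Relay the sign of $i$ along its path to $Y$, with final sign $\zeta$. Relay the sign of $X$ along a path to $Y$ avoiding $M$, with final sign $\chi$. Put $\rho=1$ if $\zeta=\chi$, and $\rho=\gamma$ otherwise.

Under $\sigma_A=(x,m)$, the variable $\xi^*$ depends only on the $\varepsilon$'s and on the chain from $j$ onwards. It is independent of $(\zeta,\chi)$, and its law does not involve $x$. Therefore
\[
\RR_\pm(1,-1;m)=\frac{\mathbb E_\pm\{\rho\mid\sigma_A=(1,m)\}}{\mathbb E_\pm\{\rho\mid\sigma_A=(-1,m)\}} .
\]
As $\gamma\to0$, all copying errors become negligible, and the odds that the sign of $i$ is positive tend to $e^{\pm2\lambda}$. So the two direct effects tend to $e^{2\lambda}$ and $e^{-2\lambda}$. Take $\lambda$ large and then $\gamma$ small.
\end{proof}

\section*{Appendix 4: Two five-variable diagrams}

\begin{proof}[Proof of Theorem~\ref{noformula}]
Identifiability follows from Theorem~\ref{direct}. Let $X,Z,M,B$ take the values $\pm1$, and put
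\[
P_\alpha(x,z,m)=\tfrac18\,(1+xz/2)(1+zm/2)(1+\alpha m),\qquad\alpha\in\{0,\tfrac12\}.
\]
This is a Markov chain, and the mean of $Z$ given $X=x$ is
\[
e_\alpha(x)=\frac{2(x+\alpha)}{4+\alpha x}.
\]
For a small function $h(x,z,m,b)$, let $d(h)$ denote the pair of tables
\[
q=\tfrac12P_0(x,z,m),\qquad p(x,z\mid m,b)\propto P_0(x,z\mid m)\,(1+h).
\]
Suppose that a differentiable function $\Psi$ of the tables gives $\RR(1,-1;m_0)$ in every population, for a fixed $m_0$. Let $\Lambda(h)$ be the derivative of $\Psi(d(th))$ at $t=0$. Then $\Lambda$ is linear in $h$, and $\Lambda(1)=0$.

For $\alpha\in\{0,\frac12\}$, $\beta\in\{0,\frac14\}$ and small $t$, define a population as follows. Let $U_1=(Z_1,Z_{-1})$ consist of independent signs with means $e_\alpha(1)$ and $e_\alpha(-1)$. Generate $X$ from $P_\alpha(x)$, put $Z=Z_X$, and generate $M$ from $P_\alpha(m\mid z)$. Let $U_2$ be uniform on $\{0,1\}$. If $U_2=1$, let $B$ be a fair sign. If $U_2=0$, give $B$ the conditional mean
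\[
2\beta+2t(1-\beta^2)\sum_{x'=\pm1}\{Z_{x'}-e_\alpha(x')\}.
\]
Let the risk of disease be $U_2/\{4(1+\alpha M)\}$.

The direct effect in this population is $1$, and the case table is $\frac12P_0(x,z,m)$. Since $(1+\beta b)(b-\beta)=b(1-\beta^2)$, we also have
\[
P(b\mid x,z,m)=\tfrac12(1+\beta b)(1+t\,h_{\alpha,\beta}),\qquad
h_{\alpha,\beta}=(b-\beta)\{z-e_\alpha(x)\}.
\]
Conditioning on $(m,b)$ removes the factors $1+\alpha m$ and $1+\beta b$. So the data are $d(th_{\alpha,\beta})$, and $\Lambda(h_{\alpha,\beta})=0$ for all four choices of $(\alpha,\beta)$. Now
\[
h_{0,0}-h_{0,1/4}-h_{1/2,0}+h_{1/2,1/4}
=\frac{e_{1/2}(x)-e_0(x)}4=\frac1{21}-\frac{x}{168}.
\]
Linearity therefore gives $\Lambda(x)=0$.

Finally, let $(X,Z,M)$ have distribution $(1+tx)P_0(x,z,m)$, let $B$ be an independent fair sign, and let the risk be $1/\{4(1+tX)\}$. This population has data $d(tx)$ and direct effect $(1-t)/(1+t)$. Hence $\Lambda(x)=-2$, a contradiction.
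\end{proof}

\paragraph{A diagram with a bridge.}
In~\eqref{five}, replace the arrow $X\to Z$ by a new hidden common cause of $X$ and $Z$. Keep $W=\{M,B\}$ and take $A=\{X\}$. Nothing is pruned, so $X\in K$. The set $\Gamma_0=\{X,B,Y\}$ is not a single district, so there is a bridge. We show that the relative risks of $X$ are nevertheless identifiable.

For two populations with the same data, with $s=P'(w)/P(w)$,
\[
\phi:=\frac{P'(x,z,m)}{P(x,z,m)}=\sum_bP(b\mid x,z)\,s(m,b).
\]
The case tables agree and $Y\indep Z\mid(X,M)$, so $\phi$ does not depend on $z$. Average the right side over $P(z\mid x)$ and use $B\indep X$. This gives $\phi=\sum_bP(b)s(m,b)$, a function of $m$ alone. Hence $P(x\mid z,m)$ is the same in both populations, and so is
\[
\frac{\theta(x)}{P(Y=1)}=\sum_{z,m}\frac{q(x,z,m)}{P(x\mid z,m)}.
\]

\end{document}
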